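\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\bA}{\mathbf A}
\newcommand{\bP}{\mathbf P}
\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bq}{\mathbf q}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
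\newcommand{\bz}{\mathbf z}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\eqd}{\overset{d}{=}}
\DeclareMathOperator{\Var}{Var}

\title{The Law of the Synchronization Limit Determines the Leading Subgroup of a Hierarchical Network for Almost Every Step-Size Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study interacting reinforced stochastic processes on hierarchical networks, with step sizes $r_n\sim cn^{-\gamma}$ and $\gamma\in(1/2,1]$. Yang, Jiang, Hu and Bai showed that the law of the synchronization limit $Z_\infty$ depends only on the leading subgroup. We prove that this reduction cannot be taken any further. Suppose that the leaders start from deterministic inclinations in $(0,1)$. For almost every step-size sequence, the law of the single real variable $Z_\infty$ determines the number of leaders, their whole interaction matrix and their initial action probabilities, up to relabelling. The exceptional set of sequences is the same for all networks, and the weights need not be generic. We also show that this information can be exponentially hard to extract. For infinitely many $m$ we construct two non-isomorphic $6$-regular leading subgroups with $m$ agents whose limits, started from a common consensus, have the same first $\kappa m$ moments for every step-size sequence. Here $\kappa>0$ is an absolute constant. If $Z_\infty$ is recorded with Gaussian noise of any fixed size relative to its standard deviation, then exponentially many independent runs are needed to tell the two apart.
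\end{abstract}

\noindent\textit{MSC2020 subject classifications.} Primary 60K35; secondary 05C60, 62M05, 91D30.

\noindent\textit{Keywords.} Interacting urns, hierarchical network, synchronization, identifiability, Cai--F\"urer--Immerman graphs.

\section{Introduction}\label{sec:intro}

When interacting agents synchronize, a state with many coordinates collapses to one number. In a system driven by reinforcement this number is random, because early actions are never completely forgotten. Its distribution describes the long-run outcomes that the population can produce. It is natural to ask how much of the underlying network that distribution retains.

Synchronization of P\'olya urns under mean-field interaction was studied in \cite{DLM}. The paper \cite{ACG17} introduced the following model on a general weighted network. There are $N$ agents and a nonnegative matrix $\bW=[w_{hj}]$ with column sums equal to one. Agent $j$ has inclination $Z_{nj}\in[0,1]$ at time $n$. Given the past $\mathcal F_n$, the actions $X_{n+1,j}\in\{0,1\}$ are independent, and
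\begin{equation}\label{eq:model}
\Prob(X_{n+1,j}=1\mid\mathcal F_n)=\sum_{h=1}^Nw_{hj}Z_{nh},\qquad
\bZ_{n+1}=(1-r_n)\bZ_n+r_n\bX_{n+1}.
\end{equation}
For irreducible and diagonalizable $\bW$, the papers \cite{ACG17,ACG19} proved that the inclinations and the empirical means converge to a common limit $Z_\infty$, and obtained central limit theorems. Exact conditions for synchronization on irreducible networks were given in \cite{ACGfirst}, and the atoms of $Z_\infty$ at $0$ and $1$ were studied in \cite{ACGpol}.

More recently, Yang, Jiang, Hu and Bai \cite{YJHB} treated hierarchical networks, for which
\begin{equation}\label{eq:block}
\bW=\begin{pmatrix}
\bW_{11}&\bW_{12}&\cdots&\bW_{1S}\\
\mathbf 0&\bW_{22}&\cdots&\bW_{2S}\\
\vdots&\vdots&\ddots&\vdots\\
\mathbf 0&\mathbf 0&\cdots&\bW_{SS}
\end{pmatrix}.
\end{equation}
Their Theorem 3.2 states that the law of $Z_\infty$ depends only on the leading subgroup, that is, on the agents of the block $\bW_{11}$. Several of their findings suggest that much less than $\bW_{11}$ might suffice. The mean of $Z_\infty$ involves $\bW_{11}$ only through its Perron vector (their Corollary 3.3). For $\gamma<1$, the same holds for the constants in their joint central limit theorem (Theorem 3.5). In their simulations, changing the leaders' self-reinforcement from $0.8$ to $0.2$ has no visible effect on the law of $Z_\infty$.

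This paper determines how far their Theorem 3.2 can be improved. The contributions are as follows.

a) \emph{No further reduction is possible.} Let the leaders start from deterministic inclinations in $(0,1)$. For almost every step-size sequence in the range of \cite{YJHB}, two hierarchical networks give the same law of $Z_\infty$ if and only if their leading subgroups have the same matrix and the same initial action probabilities, up to relabelling (Theorem~\ref{thm:main}). One sequence serves all networks of all sizes. This includes networks with symmetries, repeated eigenvalues or Jordan blocks.

b) \emph{Lower bounds for recovering the leaders.} For infinitely many $m$, two non-isomorphic $6$-regular leading subgroups with $m$ agents, started from consensus, share a number of moments of $Z_\infty$ proportional to $m$, whatever the step sizes (Theorem~\ref{thm:cfi}). Under an arbitrarily small fixed relative Gaussian observation noise, distinguishing them requires exponentially many runs (Corollary~\ref{cor:test}).

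c) \emph{The simulated network.} For the two-leader network of \cite{YJHB}, we prove that the self-reinforcement parameters $0.8$ and $0.2$ give different variances of $Z_\infty$. This holds for every admissible step-size sequence and every initial state in $(0,1)^2$ (Proposition~\ref{prop:two}).

We know of no earlier result that recovers the interaction matrix from the law of $Z_\infty$. The tests in \cite{ACG17,YJHB} use the inclinations of all agents, and the method of \cite{SSJ} for linear consensus dynamics also uses whole opinion profiles. The closest inverse theorem that we know is due to Benjamini, Helman Tov and Zhukovskii \cite{BHZ}. They show that the time series of the noisy voter model at one vertex distinguishes asymptotically almost all pairs of graphs, for almost all values of the noise. Here there is no time series, and the conclusion covers every pair. Such a conclusion can fail in other models: non-isomorphic contact graphs can have the same law of ordered infection times \cite{contact}.

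Our proofs borrow several ideas. In control theory, a generic input distinguishes any two analytic systems that some input distinguishes, provided that one observes the whole output \cite{Sussmann} or performs enough experiments \cite{Sontag}. We treat the step sizes as an input, but we have only one input and only a terminal output. We handle this with a dimension count as in \cite{SYC}, and with an argument on rings closed under differentiation as in \cite{Wilkie}. The graphs in b) are those of Cai, F\"urer and Immerman \cite{CFI}, in the uncoloured form used by Roberson \cite{Roberson}.

The paper is organized as follows. Section~\ref{sec:not} gives the notation and assumptions, and Section~\ref{sec:main} states the main results. Section~\ref{sec:frame} explains the proof strategy, and Section~\ref{sec:detail} carries it out. Section~\ref{sec:stat} contains the statistical lower bound, and Section~\ref{sec:two} treats the two-leader network. Two auxiliary lemmas are proved in the Appendix.

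\section{Notation and Assumptions}\label{sec:not}

The symbol $\eqd$ denotes equality in law, $\one$ is the vector of ones, and $|\cdot|$ is the Euclidean norm or the cardinality of a set. A prime always refers to a second network.

\begin{assumption}\label{as:step}
The step sizes satisfy $r_n\in(0,1)$ for all $n\ge0$, and $n^\gamma r_n\to c$ for some $c>0$ and $\gamma\in(1/2,1]$. If $\gamma=1$, then also $nr_n-c=O(n^{-1})$.
\end{assumption}

\begin{assumption}\label{as:net}
The matrix $\bW$ is nonnegative, has column sums one and has the form \eqref{eq:block}. The block $\bW_{11}$ is irreducible, and $\|\bW_{hh}\|_1<1$ for $h\ge2$. The initial inclinations of the leading subgroup are deterministic and lie in $(0,1)$.
\end{assumption}

These are the assumptions of \cite{YJHB}, together with positivity of the steps and the condition on the initial state. The irreducible case $S=1$ is included.

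Let $m$ be the order of $\bW_{11}$, let $\bP=\bW_{11}^\top$, and let $\bz\in(0,1)^m$ be the initial state of the leaders. The leaders evolve autonomously, so from now on $\bZ_n$ and $\bX_n$ denote their coordinates only. Thus $\bP$ is row-stochastic and $\E[\bX_{n+1}\mid\mathcal F_n]=\bP\bZ_n$. Let $\bq$ be the unique vector with $\bq^\top\bP=\bq^\top$ and $\bq^\top\one=1$. Its entries are positive. Since
\begin{equation}\label{eq:mart}
\bq^\top\bZ_{n+1}-\bq^\top\bZ_n=r_n\,\bq^\top(\bX_{n+1}-\bP\bZ_n),
\end{equation}
the sequence $(\bq^\top\bZ_n)_n$ is a bounded martingale. Its limit
\[
Z_\infty=\lim_{n\to\infty}\bq^\top\bZ_n
\]
is the synchronization limit of \cite[Theorem 3.1]{YJHB}. We use only this description of $Z_\infty$.

\begin{definition}\label{def:equiv}
Two leading subgroups $(\bP,\bz)$ and $(\bP',\bz')$ are \emph{equivalent} if $m=m'$ and there is a permutation $\tau$ of $\{1,\dots,m\}$ such that
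\[
P'_{\tau(i)\tau(j)}=P_{ij}\quad\text{and}\quad(\bP'\bz')_{\tau(i)}=(\bP\bz)_i\qquad\text{for all }i,j.
\]
\end{definition}

The vector $\bP\bz$ lists the probabilities of the first actions. When $\bW_{11}$ is invertible, the second condition says that the initial states agree after relabelling.

\section{Main Results}\label{sec:main}

\subsection{The Law of $Z_\infty$ as a Complete Invariant}

Fix $\gamma\in(1/2,1]$. Let $\nu=\bigotimes_{n\ge0}\nu_n$ be any product of absolutely continuous probability measures on $(0,1)$ such that $\nu$-almost every sequence satisfies Assumption~\ref{as:step} with this $\gamma$. For example, let $(\bar r_n)$ satisfy Assumption~\ref{as:step}, and let $\nu_n$ be uniform on $[(1-\varepsilon_n)\bar r_n,\bar r_n]$, where $0<\varepsilon_n\le1/(n+2)$. The $\varepsilon_n$ may be as small as desired. The measure $\nu$ only serves to select a sequence, and the law of $Z_\infty$ is always computed with that sequence held fixed.

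\begin{theorem}[Complete invariant]\label{thm:main}
For $\nu$-almost every sequence $(r_n)$, the following holds simultaneously for all pairs of networks, of any sizes, that satisfy Assumption~\ref{as:net}. When both networks are run with the steps $(r_n)$,
\[
Z_\infty\eqd Z'_\infty\quad\Longleftrightarrow\quad\text{their leading subgroups are equivalent.}
\]
\end{theorem}

In particular, the leading subgroup in \cite[Theorem 3.2]{YJHB} cannot be replaced by any summary that identifies two inequivalent subgroups, such as its Perron vector and its spectrum. Taking $\bP$ to be simple random walk and $\bz=\frac12\one$, we obtain a probability measure on $[0,1]$ that is a complete isomorphism invariant of finite connected graphs with at least two vertices.

\begin{remark}
The condition $\gamma>1/2$ cannot be relaxed. For $0<\gamma\le1/2$ the limit is a Bernoulli variable \cite{ACGpol}, so its law records only the number $\bq^\top\bz$.
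\end{remark}

\begin{remark}
The proof does not describe the exceptional null set, and we do not know whether it is empty. Theorem~\ref{thm:main} therefore says nothing about one prescribed sequence such as $r_n=1/(n+2)$. It does apply to almost all perturbations of that sequence of the kind described above.
\end{remark}

\subsection{Networks with Many Equal Moments}

The moments of $Z_\infty$ determine its law. Hence, for a sequence as in Theorem~\ref{thm:main}, finitely many moments separate any finite family of inequivalent leading subgroups. The next theorem bounds the required order from below.

\begin{theorem}[Moment lower bound]\label{thm:cfi}
There is a constant $\kappa>0$ such that, for infinitely many $m$, there are non-isomorphic connected $6$-regular graphs $G$ and $G'$ on $m$ vertices with the following property. Let $\alpha\in[0,1)$ and $z\in(0,1)$, and put
\begin{equation}\label{eq:cfi}
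\bW_{11}=\alpha\mathbf I+\frac{1-\alpha}{6}\,\mathrm{Adj}(G),\qquad
\bW'_{11}=\alpha\mathbf I+\frac{1-\alpha}{6}\,\mathrm{Adj}(G'),\qquad \bz=\bz'=z\one.
\end{equation}
Then, for every sequence satisfying Assumption~\ref{as:step},
\[
\E[Z_\infty^k]=\E[(Z'_\infty)^k]\qquad\text{for all integers }1\le k\le\kappa m.
\]
\end{theorem}

\begin{remark}
For one fixed sequence and arbitrary real weights, a count of parameters already shows that a bounded number of moments cannot suffice. Theorem~\ref{thm:cfi} gives a single pair of unweighted graphs of bounded degree that works for all $\alpha$, $z$ and $(r_n)$ at once. For almost every $(r_n)$ the two laws nevertheless differ, by Theorem~\ref{thm:main}.
\end{remark}

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Proof Framework}\label{sec:frame}

We allow the step sizes to vary in
\[
\cQ=\Big\{s=(s_n)_{n\ge0}:\ 0\le s_n\le1,\ \sum_ns_n^2<\infty\Big\},
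\]
with the $\ell^2$ metric. By \eqref{eq:mart}, the limit $Z_\infty$ is defined for each $s\in\cQ$. A \emph{word} of length $b\ge1$ is an element $s\in(0,1)^b$, which we regard as an element of $\cQ$ by appending zeros. For a word, the process stops moving at time $b$, and we write $\bZ(s)=\bZ_b$. Then $Z_\infty=\bq^\top\bZ(s)$ takes finitely many values. All inclinations stay in $(0,1)$, so every action history of length $b$ has positive probability.

For a word $t=(t_1,\dots,t_K)$ put
\[
\beta(t)=\prod_{k=1}^K(1-t_k),\qquad a_k=a_k(t)=\frac{t_k}{\prod_{l\le k}(1-t_l)}.
\]
If $s$ has length $b$, then iterating \eqref{eq:model} along the concatenated word $(s,t)$ gives
\begin{equation}\label{eq:concat}
\bZ(s,t)=\beta(t)\Big(\bZ_b+\sum_{k=1}^Ka_k\bX_{b+k}\Big).
\end{equation}
Given two leading subgroups, let $\K\subset\R$ be the countable field generated by the entries of $\bP,\bq,\bP',\bq'$. Call $t$ \emph{generic} if $a_1,\dots,a_K$ are linearly independent over $\K$. Generic words of any length and with arbitrarily small entries exist: choose $t_1,t_2,\dots$ in turn, avoiding countably many values each time.

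\begin{definition}\label{def:ext}
A nonempty set $\cS$ of words is \emph{extendable} if the following holds for every $s\in\cS$, $K\ge1$ and $\varepsilon>0$. There are a word $\tilde s$ of the same length as $s$ and a generic word $t\in(0,\varepsilon)^K$ such that $|\tilde s-s|<\varepsilon$ and $(\tilde s,t)\in\cS$.
\end{definition}

Theorem~\ref{thm:main} rests on two statements.

\begin{theorem}[Reduction to words]\label{thm:reduce}
For $\nu$-almost every $r=(r_n)$, the following holds for all pairs of leading subgroups. If $Z_\infty\eqd Z'_\infty$ under the steps $r$, then there is an extendable set $\cS$ such that
\begin{equation}\label{eq:words}
\bq^\top\bZ(s)\eqd\bq'^\top\bZ'(s)\qquad\text{for all }s\in\cS.
\end{equation}
\end{theorem}

\begin{theorem}[Rigidity]\label{thm:rigid}
If \eqref{eq:words} holds on an extendable set, then the two leading subgroups are equivalent.
\end{theorem}

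The difficulty in Theorem~\ref{thm:reduce} is that the two networks may be chosen after $r$. They have only finitely many parameters, however. We show that equality of the laws must then persist on a manifold of step-size sequences of finite codimension. On this manifold we can delete the tail of $r$, at the price of adjusting finitely many early steps. These adjustments are the reason for the word $\tilde s$ in Definition~\ref{def:ext}.

For Theorem~\ref{thm:rigid} we append many tiny generic steps. They hardly move the state, but by \eqref{eq:concat} they record many nearly independent samples of the actions. We apply this device twice. The first application recovers the unordered list of action probabilities, and the second recovers the columns of $\bP$.

\subsection{Detailed Proof}\label{sec:detail}

\begin{proof}[Proof of Theorem~\ref{thm:reduce}]
It suffices to treat fixed sizes $m$ and $m'$. Let $\Theta\subset\R^D$ be the set of all $\theta=(\bP,\bq,\bz,\bP',\bq',\bz')$ arising from pairs of leading subgroups of these sizes. It is $\sigma$-compact, since irreducibility is a relatively open condition and $\bq$ is continuous in $\bP$. Define
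\[
\Delta_k(s,\theta)=\E[Z_\infty^k]-\E[(Z'_\infty)^k],\qquad s\in\cQ,\ \theta\in\Theta,\ k\ge1.
\]
Let $\cA$ be the smallest ring of functions on $\cQ\times\Theta$ that contains $1$ and all $\Delta_k$ and is closed under the derivatives $\partial_n=\partial/\partial s_n$. This ring is countable. By Lemma~\ref{lem:reg}, it is well defined, and each $F\in\cA$ has three properties:
\begin{itemize}
\item $F$ is a polynomial in any finite set of the coordinates $s_n$;
\item $F(\cdot,\theta)$ is continuous on $\cQ$;
\item if $s_n=O(n^{-\gamma})$, then $F(s,\cdot)$ is H\"older continuous with exponent $\eta=(2\gamma-1)/4$, uniformly when a fixed finite set of coordinates of $s$ varies in $[0,1]$.
\end{itemize}

\emph{Step 1: a rank bound.} Fix an integer $d_0>D/\eta$. We claim that for $\nu$-almost every $r$ there are no $\theta\in\Theta$, $F_1,\dots,F_{d_0}\in\cA$ and indices $n_1,\dots,n_{d_0}$ such that
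\begin{equation}\label{eq:rank}
F_1(r,\theta)=\dots=F_{d_0}(r,\theta)=0,\qquad\det\big(\partial_{n_j}F_i(r,\theta)\big)_{i,j}\ne0.
\end{equation}
By countability we may fix $\mathbf F=(F_1,\dots,F_{d_0})$ and distinct indices $n_j$. The set of $r$ for which \eqref{eq:rank} has a solution $\theta$ is measurable. Indeed, if compact sets $\Theta_l$ increase to $\Theta$, then it is the union over $l$ of the sets on which $\min_{\Theta_l}\{|\mathbf F|+(l^{-1}-|\det|)^+\}=0$.

By Fubini's theorem we may fix all the other coordinates, with decay $O(n^{-\gamma})$, and regard $\mathbf F$ as a function of $u=(s_{n_1},\dots,s_{n_{d_0}})\in(0,1)^{d_0}$ and $\theta$. Let $\mathcal E$ be the set of solutions $(u,\theta)$ of \eqref{eq:rank}. The matrix $\partial_u\mathbf F$ is jointly continuous in $(u,\theta)$. Hence each point of $\mathcal E$ has a product neighbourhood on which $|\mathbf F(u,\theta)-\mathbf F(\tilde u,\theta)|\ge c_0|u-\tilde u|$ for some $c_0>0$. Two points $(u,\theta)$ and $(\tilde u,\tilde\theta)$ of $\mathcal E$ in this neighbourhood satisfy
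\[
c_0|u-\tilde u|\le|\mathbf F(\tilde u,\theta)|=|\mathbf F(\tilde u,\theta)-\mathbf F(\tilde u,\tilde\theta)|\le C|\theta-\tilde\theta|^\eta.
\]
The values of $u$ on this piece of $\mathcal E$ thus form an $\eta$-H\"older image of a subset of $\R^D$. This image has Hausdorff dimension at most $D/\eta<d_0$, so it is Lebesgue null. Countably many pieces cover $\mathcal E$, and each $\nu_n$ is absolutely continuous. The claim follows.

\emph{Step 2: a manifold through $r$.} Fix $r$ as in Step 1, and let $\theta$ satisfy $\Delta_k(r,\theta)=0$ for all $k$. We keep $\theta$ fixed and omit it from the notation. The set
\[
\cI=\{F\in\cA:F(r)=0\}
\]
is an ideal of $\cA$ that contains every $\Delta_k$. Let $d$ be the largest integer for which there are $F_1,\dots,F_d\in\cI$ and indices $n_1,\dots,n_d$ such that $J=\det(\partial_{n_j}F_i)$ does not vanish at $r$. By Step 1, $d<d_0$. If $d=0$, put $J=1$.

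Write $s=(u,v)$, where $u=(s_{n_1},\dots,s_{n_d})$ and $v$ collects the remaining coordinates, and write $r=(u^*,v^*)$. We apply the implicit function theorem with the continuous parameter $v$. It gives a ball $\mathcal U\subset(0,1)^d$ around $u^*$, a relatively open $\ell^2$-ball $\cV$ of $[0,1]$-valued sequences around $v^*$, and a continuous map $\psi:\cV\to\mathcal U$ with the following properties. The function $J$ does not vanish on $\mathcal U\times\cV$, and $u=\psi(v)$ is the only solution in $\mathcal U$ of $F_1(u,v)=\dots=F_d(u,v)=0$.

\emph{Step 3: every $F\in\cI$ vanishes on the graph of $\psi$.} Let $\mathcal H$ be a finite set of indices disjoint from $\{n_1,\dots,n_d\}$. Let $\cV_{\mathcal H}$ consist of those $v\in\cV$ with $v_n\in(0,1)$ for $n\in\mathcal H$ and $v_n=r_n$ otherwise. It is a convex open subset of $\R^{\mathcal H}$ containing $v^*$. On this set the equations defining $\psi$ are polynomial, so $\psi$ is real analytic there.

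For $n\in\mathcal H$ and $F\in\cA$, let $D_nF\in\cA$ be the Jacobian determinant of $(F_1,\dots,F_d,F)$ with respect to $(s_{n_1},\dots,s_{n_d},s_n)$. Implicit differentiation and the Schur complement formula give
\[
\frac{\partial}{\partial v_n}\big[F(\psi(v),v)\big]=\frac{D_nF}{J}(\psi(v),v).
\]
By the maximality of $d$, the map $D_n$ sends $\cI$ into $\cI$. If $F\in\cI$ and $l\ge0$, then the derivative of $F/J^l$ along the graph equals
\[
\frac{J\,D_nF-l\,F\,D_nJ}{J^{l+2}},
\]
and this numerator again belongs to $\cI$. By induction, all partial derivatives of $v\mapsto F(\psi(v),v)$ vanish at $v^*$. By analyticity, this function is zero on $\cV_{\mathcal H}$.

The union of the sets $\cV_{\mathcal H}$ is dense in $\cV$. To approximate $v\in\cV$, replace a far tail of $v$ by that of $v^*$, and then move slightly towards $v^*$. By continuity, $F(\psi(v),v)=0$ on all of $\cV$.

\emph{Step 4: the extendable set.} By Step 3, all $\Delta_k$ vanish on the graph of $\psi$. A law on $[0,1]$ is determined by its moments, so $Z_\infty\eqd Z'_\infty$ for every sequence on this graph. Let $\cS$ be the set of words that lie on the graph and whose length exceeds every $n_j$.

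If $v$ is obtained from $v^*$ by replacing a sufficiently far tail by zeros, then $v\in\cV$ and $(\psi(v),v)\in\cS$. So $\cS$ is nonempty. Now let $s=(\psi(v),v)\in\cS$ have length $b$. Obtain $\tilde v$ from $v$ by writing a generic word $t$ in the positions $b,\dots,b+K-1$. For small $t$ we have $\tilde v\in\cV$, and $(\psi(\tilde v),\tilde v)$ is a word $(\tilde s,t)\in\cS$. Since $\psi$ is continuous, $\tilde s\to s$ as $t\to0$. Hence $\cS$ is extendable.
\end{proof}

The next lemma is the device that we apply twice. For a matrix $\bA$ with $m$ columns and $\bx\in(0,1)^m$, let $\Lambda(\bA,\bx)$ be the law of $\bA\boldsymbol\xi$, where the $\xi_j$ are independent Bernoulli variables with means $(\bP\bx)_j$. Define $\Lambda'$ in the same way from $\bP'$.

\begin{lemma}[Amplification]\label{lem:amp}
Let $\bA$ and $\bA'$ be random row-stochastic matrices of sizes $\ell\times m$ and $\ell\times m'$. Suppose that they are independent of the processes, take finitely many values and have entries in $\K$. If $\bA\bZ(s)\eqd\bA'\bZ'(s)$ for all $s$ in an extendable set $\cS$, then
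\[
\big(\bA\bZ(s),\,\Lambda(\bA,\bZ(s))\big)\eqd\big(\bA'\bZ'(s),\,\Lambda'(\bA',\bZ'(s))\big)\qquad\text{for all }s\in\cS.
\]
\end{lemma}

\begin{proof}
Fix $s\in\cS$ of length $b$, and fix $K$. For $\varepsilon>0$ take $(\tilde s,t)\in\cS$ as in Definition~\ref{def:ext}. Couple the two systems, including $\bA$ and $\bA'$, so that $\bA\bZ(\tilde s,t)=\bA'\bZ'(\tilde s,t)$. Put $\bV_k=\bA\bX_{b+k}$ and $\bV'_k=\bA'\bX'_{b+k}$. By \eqref{eq:concat},
\begin{equation}\label{eq:decode}
\sum_{k=1}^Ka_k(\bV'_k-\bV_k)=\bA\bZ_b-\bA'\bZ'_b .
\end{equation}
The right-hand side takes at most $R$ values, where $R$ is $2^{(m+m')b}$ times the numbers of values of $\bA$ and of $\bA'$. Note that $R$ depends neither on $K$ nor on $\varepsilon$. The vectors $\bV'_k-\bV_k$ have entries in $\K$, and $t$ is generic. Hence each value of the right-hand side determines the whole array $(\bV'_k-\bV_k)_{k\le K}$. This array therefore takes at most $R$ values.

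The couplings are probability measures on a fixed finite set, whose points are pairs of matrices and pairs of action histories. Let $\varepsilon\to0$ along a subsequence on which they converge. Then $\tilde s\to s$ and $a_k\to0$. A point with positive limiting probability has positive probability for all small $\varepsilon$ in the subsequence. The limiting coupling thus has the following properties.
\begin{enumerate}
\item[(i)] The pair $(\bA,\bZ_b)$ has the law of $(\bA,\bZ(s))$. Given this pair, $\bV_1,\dots,\bV_K$ are independent with law $\Lambda(\bA,\bZ_b)$. The same holds with primes.
\item[(ii)] $\bA\bZ_b=\bA'\bZ'_b$ almost surely, by \eqref{eq:decode}.
\item[(iii)] The array $(\bV'_k-\bV_k)_{k\le K}$ belongs to a deterministic list of at most $R$ arrays.
\end{enumerate}

Since $\bA$ and $\bA'$ are row-stochastic, $\bV_k$ and $\bV'_k$ lie in $[0,1]^\ell$. Moreover, there is $\delta>0$, independent of $K$, such that $\Lambda(\bA,\bZ(s))$ always gives mass at least $\delta$ to each of the vectors $\mathbf 0$ and $\one$. Consider an array $(\mathbf d_k)_{k\le K}$ in the list, and suppose that $\bV'_k-\bV_k=\mathbf d_k$. If $\mathbf d_k$ has a positive entry, then $\bV_k\ne\one$. If it has a negative entry, then $\bV_k\ne\mathbf 0$. By (i), an array with more than $\sqrt K$ nonzero vectors $\mathbf d_k$ therefore occurs with probability at most $(1-\delta)^{\sqrt K}$. By (iii),
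\[
\Prob\big(\bV_k\ne\bV'_k\text{ for more than }\sqrt K\text{ indices }k\big)\le R(1-\delta)^{\sqrt K}.
\]

Now let $K\to\infty$. The empirical laws of $(\bV_k)$ and $(\bV'_k)$ live on a fixed finite set, and their difference tends to zero in probability. By (i) and the law of large numbers, they approximate $\Lambda(\bA,\bZ_b)$ and $\Lambda'(\bA',\bZ'_b)$. Together with (ii), this shows that the two pairs in the statement admit couplings under which their distance tends to zero in probability. Their laws do not depend on $K$, so the laws are equal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
\emph{Step 1: the action probabilities.} Apply Lemma~\ref{lem:amp} with $\bA=\bq^\top$ and $\bA'=\bq'^\top$. By Lemma~\ref{lem:factor}, the law $\Lambda(\bq^\top,\bx)$ determines $m$ and the multiset $\{(q_j,(\bP\bx)_j):j\le m\}$. Hence $m=m'$, and the multisets of coordinates of $\bP\bZ(s)$ and $\bP'\bZ'(s)$ have the same law. Let $\boldsymbol\Pi$ and $\boldsymbol\Pi'$ be uniformly distributed permutation matrices, independent of the processes. Then
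\[
\boldsymbol\Pi\bP\bZ(s)\eqd\boldsymbol\Pi'\bP'\bZ'(s)\qquad\text{for all }s\in\cS.
\]

\emph{Step 2: the columns.} Apply Lemma~\ref{lem:amp} again, now with $\bA=\boldsymbol\Pi\bP$ and $\bA'=\boldsymbol\Pi'\bP'$. Let $s\in\cS$, and let $\bx$ be a possible value of $\bZ(s)$. The pair $(\bP\bx,\Lambda(\bP,\bx))$ has positive probability in the first system. It therefore equals $(\boldsymbol\Pi'\bP'\bx',\Lambda'(\boldsymbol\Pi'\bP',\bx'))$ for some value of $\boldsymbol\Pi'$ and some possible value $\bx'$ of $\bZ'(s)$. Let $\sigma$ be the permutation with $(\boldsymbol\Pi'\by)_i=y_{\sigma(i)}$.

By irreducibility, all columns of $\bP$ and $\bP'$ are nonzero. Lemma~\ref{lem:factor} thus matches the columns of $\bP$ with those of $\boldsymbol\Pi'\bP'$, together with their Bernoulli parameters, by a permutation $\tau$. With $\mathbf p=\bP\bx$ and $\mathbf p'=\bP'\bx'$, we have obtained
\begin{equation}\label{eq:two-perms}
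p'_{\sigma(i)}=p_i,\qquad p'_{\tau(j)}=p_j,\qquad P'_{\sigma(i)\tau(j)}=P_{ij}\qquad\text{for all }i,j.
\end{equation}

\emph{Step 3: one permutation for rows and columns.} Call $\bx$ \emph{separating} if $(\bP\bx)_i=(\bP\bx)_l$ holds only when rows $i$ and $l$ of $\bP$ are equal. Suppose that $\bx$ is separating. Given $i$, let $l=\sigma^{-1}(\tau(i))$. By \eqref{eq:two-perms}, $p_l=p'_{\tau(i)}=p_i$, so rows $l$ and $i$ of $\bP$ agree. Hence $P'_{\tau(i)\tau(j)}=P'_{\sigma(l)\tau(j)}=P_{lj}=P_{ij}$. Thus, for separating $\bx$,
\begin{equation}\label{eq:one-perm}
P'_{\tau(i)\tau(j)}=P_{ij},\qquad(\bP'\bx')_{\tau(i)}=(\bP\bx)_i\qquad\text{for all }i,j.
\end{equation}

\emph{Step 4: separating values exist.} Fix $s\in\cS$ of length $b$, and fix $K$ with $2^K>m^2$. For $\varepsilon>0$ take $(\tilde s,t)\in\cS$ as in Definition~\ref{def:ext}. By \eqref{eq:concat}, the histories whose first $b$ action vectors are zero give the possible values
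\[
\bx=\beta(t)\Big(\beta(\tilde s)\bz+\sum_{k=1}^Ka_k\by_k\Big),\qquad\by_1,\dots,\by_K\in\{0,1\}^m,
\]
of $\bZ(\tilde s,t)$. Let $\mathbf g^\top\ne\mathbf 0$ be the difference of two rows of $\bP$. Since $t$ is generic, the equation $\mathbf g^\top\bx=0$ allows at most one value of the sequence $(\mathbf g^\top\by_k)_{k\le K}$. If the $\by_k$ are chosen independently and uniformly, this value has probability at most $2^{-K}$. There are fewer than $2^K$ pairs of rows, so some choice gives a separating value $\bx_\varepsilon$.

\emph{Step 5: the initial state.} Let $\bx'_\varepsilon$ and $\tau_\varepsilon$ satisfy \eqref{eq:one-perm} with $\bx_\varepsilon$. Let $\varepsilon\to0$ along a subsequence on which $\tau_\varepsilon=\tau$ and the action history producing $\bx'_\varepsilon$ are constant. Then $\bx_\varepsilon\to\beta(s)\bz$, and $\bx'_\varepsilon$ converges to a possible value $\bx'$ of $\bZ'(s)$. Every such value satisfies $\bx'\ge\beta(s)\bz'$ coordinatewise. So \eqref{eq:one-perm} gives $P'_{\tau(i)\tau(j)}=P_{ij}$ and
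\begin{equation}\label{eq:ineq}
(\bP\bz)_i\ge(\bP'\bz')_{\tau(i)}\qquad\text{for all }i.
\end{equation}
The Perron vector is unique, so $q'_{\tau(i)}=q_i>0$. Taking expectations in \eqref{eq:words} gives $\bq^\top\bz=\bq'^\top\bz'$, that is,
\[
\sum_iq_i(\bP\bz)_i=\sum_iq_i(\bP'\bz')_{\tau(i)}.
\]
Hence equality holds in \eqref{eq:ineq} for every $i$, and the subgroups are equivalent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Equality of the laws implies equivalence by Theorems~\ref{thm:reduce} and \ref{thm:rigid}. For the converse, put $\mathbf p_n=\bP\bZ_n$. Then $\mathbf p_{n+1}=(1-r_n)\mathbf p_n+r_n\bP\bX_{n+1}$, and $\mathbf p_n$ determines the conditional law of $\bX_{n+1}$. So the law of $(\mathbf p_n)_n$ depends only on $\bP$ and $\bP\bz$. Finally, $Z_\infty=\lim_n\bq^\top\mathbf p_n$, and this expression is invariant under relabelling.
\end{proof}

We turn to the moment lower bound. The construction and the proof of non-isomorphism below follow \cite{CFI,Roberson}. Keeping the twisted edge inside a large component is the standard strategy in the associated pebble games \cite{CFI,DR}. We adapt it to the moment recursion of \eqref{eq:model}.

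\begin{proof}[Proof of Theorem~\ref{thm:cfi}]
There is $h>0$ such that, for infinitely many $M$, there is a simple $3$-regular graph $H$ on $M$ vertices in which every set $B$ of at most $M/2$ vertices has at least $h|B|$ outgoing edges \cite{Bollobas}. Such a graph is connected. Put $m=4M$ and $\kappa=h/(17(3+h))$.

\emph{Step 1: the graphs.} Let $E(v)$ be the set of the three edges of $H$ at $v$. For $\omega\in\mathbb F_2^{E(H)}$, define a graph $G_\omega$ as follows. Its vertices are the pairs $(v,a)$, where $v\in V(H)$ and $a\in\mathbb F_2^{E(v)}$ has coordinate sum zero. The four vertices with a given $v$ form the \emph{fibre} over $v$. The vertices $(u,a)$ and $(v,\tilde a)$ are adjacent if $e=uv$ is an edge of $H$ and $a_e+\tilde a_e=\omega_e$.

Each vertex has two neighbours in each of the three adjacent fibres, so $G_\omega$ is $6$-regular. Two vertices of one fibre agree in some coordinate and hence have a common neighbour, so $G_\omega$ is connected.

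Let $G=G_0$, and write $G_e$ when $\omega$ is the indicator of the edge $e$. If two distinct edges $e$ and $f$ meet at $v$, then flipping the coordinates $e$ and $f$ in the fibre over $v$ is an isomorphism $G_e\to G_f$. It fixes all vertices outside that fibre. We call it a \emph{flip at $v$}. By composing flips, any two graphs $G_e$ are isomorphic through a map that preserves every fibre. Let $G'$ be one of them.

\emph{Step 2: $G$ and $G'$ are not isomorphic.} A homomorphism $H\to G_\omega$ projects to a homomorphism $\phi:H\to H$. The lifts of a given $\phi$ are the solutions of a linear system over $\mathbb F_2$. Its coefficient matrix does not depend on $\omega$, and it is homogeneous when $\omega=0$. So each $\phi$ has at least as many lifts to $G$ as to $G'$. The identity has a lift to $G$. It has none to $G'$, because adding all vertex and edge equations would give $0=1$. Thus there are strictly more homomorphisms from $H$ to $G$ than to $G'$.

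\emph{Step 3: large components.} Fix $k\le\kappa m$, and let $B\subset V(H)$ satisfy $|B|\le4k$. Then $|B|<hM/(3+h)$. If all components of $H-B$ had at most $M/2$ vertices, counting their outgoing edges would give $h(M-|B|)\le3|B|$, a contradiction. So $H-B$ has a unique component $C(B)$ with more than $M/2$ vertices. This component contains an edge. Also, $C(\tilde B)\subset C(B)$ whenever $B\subset\tilde B$ and $|\tilde B|\le4k$.

\emph{Step 4: mixed moments.} For a tuple $x=(x_1,\dots,x_l)$ of vertices with $l\le k$, let $B(x)\subset V(H)$ be the set of their projections. Put
\[
\mu^\omega_n(x)=\E\prod_{i=1}^lZ_{n,x_i},
\]
computed for the leading subgroup built on $G_\omega$ as in \eqref{eq:cfi}. We claim that
\begin{equation}\label{eq:claim}
\mu^e_n(x)=\mu^0_n(x)\qquad\text{for every edge $e$ of }C(B(x)).
\end{equation}
For $n=0$ both sides equal $z^l$. Suppose that \eqref{eq:claim} holds at time $n$ for all tuples of length at most $k$.

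A flip at a vertex of $C(B(x))$ fixes $x$ and preserves the initial state. Hence $\mu^e_{n+1}(x)$ is the same for all edges $e$ of $C(B(x))$. Let $\tilde B$ consist of $B(x)$ and its neighbours in $H$, so that $|\tilde B|\le4k$. We may then assume that $e$ is an edge of $C(\tilde B)$.

Expand the product $\prod_i\big((1-r_n)Z_{n,x_i}+r_nX_{n+1,x_i}\big)$. Use $X^2=X$ and the conditional independence of distinct agents. This expresses $\mu^\omega_{n+1}(x)$ as a linear combination of moments $\mu^\omega_n(y)$, where $y$ has length at most $k$ and $B(y)\subset\tilde B$. The coefficients depend on $\omega$ only through the edges of $G_\omega$ at the vertices $x_i$. These edges are the same in $G_e$ and $G_0$, since $e$ does not meet $B(x)$. Moreover, $e$ is an edge of $C(\tilde B)\subset C(B(y))$, so $\mu^e_n(y)=\mu^0_n(y)$. This proves \eqref{eq:claim} at time $n+1$.

\emph{Step 5: summation.} Fix $v_1,\dots,v_k\in V(H)$, and sum $\mu_n^e(x)$ over all tuples with $x_i$ in the fibre over $v_i$. By Step 1 this sum does not depend on $e$. Choosing $e$ in $C(\{v_1,\dots,v_k\})$ and using \eqref{eq:claim}, we see that it equals the corresponding sum for $G_0$. Now sum over $v_1,\dots,v_k$. Both matrices in \eqref{eq:cfi} are symmetric, so $\bq=\bq'=m^{-1}\one$, and we obtain
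\[
\E[(\bq^\top\bZ_n)^k]=\E[(\bq'^\top\bZ'_n)^k].
\]
Let $n\to\infty$ and use bounded convergence.
\end{proof}

\section{Statistical Inference}\label{sec:stat}

Suppose that a system is run many times independently and that only the final consensus is recorded. For the sequences of Theorem~\ref{thm:main}, the leading subgroup is identifiable from such data, up to equivalence. We now bound the number of runs from below when the observations have finite precision.

For the networks \eqref{eq:cfi}, formula \eqref{eq:mart} gives
\[
\frac{r_0^2z(1-z)}{m}\le\Var(Z_\infty)\le\frac{\sigma^2}{4m},\qquad\text{where }\sigma^2=\sum_{n\ge0}r_n^2.
\]
The natural scale of $Z_\infty$ is therefore $m^{-1/2}$. We observe
\[
Y=Z_\infty+\delta m^{-1/2}\zeta,
\]
where $\zeta$ is an independent standard normal variable and $\delta>0$ is an arbitrarily small constant. The density of $Y$ is also the mean of a Gaussian kernel density estimate for $Z_\infty$ with bandwidth $\delta m^{-1/2}$.

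\begin{corollary}\label{cor:test}
Let Assumption~\ref{as:step} hold and let $\delta>0$. There are $C,\kappa_1>0$, depending only on $\delta$ and $\sigma$, such that the networks of Theorem~\ref{thm:cfi} satisfy
\[
d_{\mathrm{TV}}(Y,Y')\le Ce^{-\kappa_1m}.
\]
Hence, for any test between them based on $L$ independent observations of $Y$, the two error probabilities have sum at least $1-LCe^{-\kappa_1m}$.
\end{corollary}

\begin{proof}
We may assume that $m$ is large. Put $U=\sqrt m(Z_\infty-z)$ and $U'=\sqrt m(Z'_\infty-z)$, and let $\varphi_U$ and $\varphi_{U'}$ be their characteristic functions. Hoeffding's lemma, applied to the conditionally independent terms in \eqref{eq:mart}, gives $\E e^{\lambda U}\le e^{\lambda^2\sigma^2/8}$ for all real $\lambda$. The same holds for $U'$.

Let $k$ be the largest even integer not exceeding $\kappa m$, and take $\lambda=\sqrt k/\sigma$. Then $\lambda^k\E[U^k]/k!\le\E\cosh(\lambda U)\le e^{k/8}$. By Theorem~\ref{thm:cfi} and Taylor's formula,
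\[
|\varphi_U(t)-\varphi_{U'}(t)|\le2(|t|/\lambda)^ke^{k/8}\le2e^{-7k/8}\qquad\text{for }|t|\le\lambda/e.
\]
Let $g$ be the difference of the densities of $U+\delta\zeta$ and $U'+\delta\zeta$. Splitting the integral in Plancherel's identity at $|t|=\lambda/e$, we obtain
\begin{align*}
2\pi\|g\|_{L^2}^2&=\int|\varphi_U(t)-\varphi_{U'}(t)|^2e^{-\delta^2t^2}\,dt\\
&\le4\Big(e^{-7k/4}+e^{-\delta^2k/(2e^2\sigma^2)}\Big)\int e^{-\delta^2t^2/2}\,dt.
\end{align*}
Since $|U|,|U'|\le\sqrt m$, the Cauchy--Schwarz inequality on $[-2\sqrt m,2\sqrt m]$ and the Gaussian tail bound give
\[
\|g\|_{L^1}\le2m^{1/4}\|g\|_{L^2}+4e^{-m/(2\delta^2)}.
\]
This proves the first assertion. The second follows because total variation distance is subadditive over independent observations.
\end{proof}

\section{The Two-Leader Network}\label{sec:two}

The simulations in \cite[Section 6]{YJHB} use
\[
\bW_{11}=\begin{pmatrix}\alpha&1-\alpha\\1-\alpha&\alpha\end{pmatrix}
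\]
with $\alpha=0.8$ and $\alpha=0.2$, and find the effect of $\alpha$ to be negligible. In this example the two laws can be separated with no exceptional set of step sizes.

\begin{proposition}\label{prop:two}
Let Assumption~\ref{as:step} hold, let $\bz\in(0,1)^2$, and let $1/2<\alpha<1$. Then $\Var(Z_\infty)$ is strictly smaller for the parameter $\alpha$ than for the parameter $1-\alpha$.
\end{proposition}

\begin{proof}
Put $\lambda=2\alpha-1$, so that the parameter $1-\alpha$ corresponds to $-\lambda$. Let $M_n=(Z_{n1}+Z_{n2})/2$ and $D_n=(Z_{n1}-Z_{n2})/2$. The action probabilities are $M_n\pm\lambda D_n$. Therefore $h_n=\E[M_n(1-M_n)]$ and $d_n=\E[D_n^2]$ satisfy
\[
\begin{pmatrix}h_{n+1}\\d_{n+1}\end{pmatrix}=\mathbf B_n(\lambda)\begin{pmatrix}h_n\\d_n\end{pmatrix},\qquad
\mathbf B_n(\lambda)=\begin{pmatrix}1-r_n^2/2&r_n^2\lambda^2/2\\ r_n^2/2&(1-r_n+r_n\lambda)^2-r_n^2\lambda^2/2\end{pmatrix}.
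\]
For $\lambda>0$ all entries of $\mathbf B_n(\lambda)$ are positive. Mark the quantities for $\pm\lambda$ by the superscripts $\pm$, and let $\mathbf w_n=(h_n^+-h_n^-,\,d_n^+-d_n^-)^\top$. Then $\mathbf w_0=\mathbf 0$ and
\[
\mathbf w_{n+1}=\mathbf B_n(\lambda)\mathbf w_n+4\lambda r_n(1-r_n)d_n^-\begin{pmatrix}0\\1\end{pmatrix}.
\]
All terms are nonnegative, and $d_1^->0$. Keeping only the contribution of the source term at $n=1$, we get
\[
\lim_{n\to\infty}(h_n^+-h_n^-)\ge2\lambda^3r_1(1-r_1)r_2^2\,d_1^-\prod_{n\ge3}(1-r_n^2/2)>0.
\]
The result follows, since $\Var(Z_\infty)=M_0(1-M_0)-\lim_nh_n$.
\end{proof}

\appendix
\section{Some auxiliary results}

We use the notation of the proof of Theorem~\ref{thm:reduce}. For $s\in\cQ$, let $s^{[b]}$ be obtained by setting $s_n=0$ for $n\ge b$, and let $\rho_b(s)=(\sum_{n\ge b}s_n^2)^{1/2}$.

\begin{lemma}\label{lem:reg}
The ring $\cA$ is well defined. For each $F\in\cA$ there are positive integers $k_F,b_F$ and a constant $C_F$ such that
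\begin{enumerate}
\item[\rm(a)] $|F|\le C_F$, and $F$ is a polynomial of degree at most $k_F$ in each variable $s_n$;
\item[\rm(b)] for all $b\ge b_F$, $s\in\cQ$ and $\theta,\tilde\theta\in\Theta$,
\[
|F(s,\theta)-F(s^{[b]},\tilde\theta)|\le C_F\big(\rho_b(s)+b|\theta-\tilde\theta|\big).
\]
\end{enumerate}
Consequently, $F$ has the three properties listed in the proof of Theorem~\ref{thm:reduce}.
\end{lemma}

\begin{proof}
First let $F=\Delta_k$. The transition operator for a step of size $u$ is
\[
T_uf(\bx)=\E f\big((1-u)\bx+u\boldsymbol\xi\big),
\]
where the $\xi_j$ are independent Bernoulli variables with means $(\bP\bx)_j$. The expectation of a monomial of degree $l$ in $\boldsymbol\xi$ is a product of at most $l$ linear forms in $\bx$. So if $f$ is a polynomial of degree at most $k$, then $T_uf$ has degree at most $k$ in $\bx$ and at most $k$ in $u$. Hence $\Delta_k(s^{[b]},\theta)$ has degree at most $k$ in each $s_n$.

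By \eqref{eq:mart}, $\E|Z_\infty-\bq^\top\bZ_b|\le\rho_b(s)$. Therefore
\[
|\Delta_k(s,\theta)-\Delta_k(s^{[b]},\theta)|\le2k\rho_b(s).
\]
A pointwise limit of polynomials of degree at most $k$ is again such a polynomial, so (a) follows.

Next, run two systems with parameters $\theta$ and $\tilde\theta$, drawing their actions from the same uniform variables. As long as their actions agree, their inclinations differ by at most $|\theta-\tilde\theta|$. So the actions disagree by time $b$ with probability at most $Cb|\theta-\tilde\theta|$, where $C$ depends only on $m$ and $m'$. This gives (b) for $\Delta_k$.

Properties (a) and (b) are preserved under sums, differences and products. They are also preserved under $\partial_n$. Indeed, by Lagrange interpolation, $\partial_nF(s,\theta)$ is a linear combination of the values of $F$ at the sequences obtained by replacing $s_n$ with $0,1/k_F,\dots,1$. The coefficients are fixed polynomials in $s_n$. It then suffices to enlarge $C_F$ and to increase $b_F$ beyond $n$. This proves (a) and (b) for all of $\cA$.

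It remains to derive the three properties. By (a) and interpolation, $F$ is jointly polynomial in any finite set of coordinates. Continuity on $\cQ$ follows from (b) with $\tilde\theta=\theta$, the continuity of $s\mapsto F(s^{[b]},\theta)$, and the bound $\rho_b(\tilde s)\le\rho_b(s)+\|s-\tilde s\|_{\ell^2}$. Finally, if $s_n=O(n^{-\gamma})$, then $\rho_b(s)=O(b^{1/2-\gamma})$. For small $|\theta-\tilde\theta|$, apply (b) twice with $b=\lceil|\theta-\tilde\theta|^{-1/2}\rceil$ to get
\[
|F(s,\theta)-F(s,\tilde\theta)|\le C\big(|\theta-\tilde\theta|^{(2\gamma-1)/4}+|\theta-\tilde\theta|^{1/2}\big).
\]
Since $F$ is bounded, this gives H\"older continuity with exponent $(2\gamma-1)/4$. The constant depends on $s$ only through its tail.
\end{proof}

\begin{lemma}\label{lem:factor}
Let $\mathbf v_1,\dots,\mathbf v_m\in[0,\infty)^\ell$ be nonzero, and let $\xi_1,\dots,\xi_m$ be independent Bernoulli variables with means $p_j\in(0,1)$. Then the law of $\sum_j\xi_j\mathbf v_j$ determines $m$ and the multiset $\{(\mathbf v_j,p_j):j\le m\}$.
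\end{lemma}

\begin{proof}
Suppose that two such multisets give the same law. Choose a linear form with positive coefficients that is injective on the finite set of vectors appearing in them. Applying it reduces the problem to $\ell=1$ and $v_j>0$.

The moment generating function is the entire function $w\mapsto\prod_j(1-p_j+p_je^{wv_j})$. Its zeros are
\[
\frac1{v_j}\Big(\log\frac{1-p_j}{p_j}+(2l+1)\pi\mathrm i\Big),\qquad j\le m,\ l\in\mathbb Z.
\]
Choose a zero with the smallest positive imaginary part. In either representation it must have $l=0$. Its imaginary and real parts then determine a pair $(v,p)$ that belongs to both multisets. Divide by the corresponding factor and repeat. Both multisets are exhausted together, since a nonempty product has zeros.
\end{proof}

\end{document}
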